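# ON THE SHARP UNIFORM RATE OF NEWTON'S METHOD FOR TAME GENERALIZED EQUATIONS UNDER A CENTER-HÖLDER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Aubin continuity and a center-Hölder condition, Newton's method for $y\in f(x)+F(x)$ is known to converge linearly, uniformly for small $y$. We determine the worst uniform rate in finite dimensions when $f$ is definable in an o-minimal structure. With least-change steps, the error after $n$ steps is at most $(C/(n\log n))^n$. An explicit equation in $\mathbf R^3$ attains this rate, up to the value of $C$, from every nearby starting point, although convergence is quadratic for each fixed $y$. In polynomially bounded structures the uniform R-order exceeds one, but semialgebraic examples show that it can equal $2^{1/m}$ for any positive integer $m$.

2020 Mathematics Subject Classification: 65H10, 65K15, 49J53, 03C64.

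Key words and phrases: Newton's method, generalized equations, Aubin continuity, center-Hölder continuity, o-minimal structures, lower bounds.

## 1. Introduction

Consider a Fréchet differentiable map $f\colon X\to Y$ between Banach spaces and a map $F\colon X\to 2^Y$ whose graph is closed. For a parameter $y\in Y$, the generalized equation

$$y\in f(x)+F(x)\tag{1.1}$$

is commonly solved by the Newton iteration

$$y\in f(x_n)+\nabla f(x_n)(x_{n+1}-x_n)+F(x_{n+1})\quad(n\ge0).\tag{1.2}$$

Suppose that $x^*$ solves (1.1) for $y=0$ and that $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$. We ask how fast (1.2) converges *uniformly* for $\|y\|\le b$ and $\|x_0-x^*\|\le\sigma$, where $b$ and $\sigma$ are small.

If the Hölder condition

$$\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|^\lambda\tag{1.3}$$

holds near $x^*$, then the convergence is uniformly of order $1+\lambda$. This is due to Dontchev [5] for $\lambda=1$ and to Pietrus [12] for $0<\lambda<1$. See [1,6] for later developments.

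Argyros [2] assumed only that

$$\|\nabla f(x)-\nabla f(x^*)\|\le L_0\|x-x^*\|^{\lambda_0},\qquad 0<\lambda_0\le1.\tag{1.4}$$

He obtained Newton sequences which converge to a solution $x$ of (1.1) and satisfy

$$\|x_{n+1}-x\|\le\alpha\|x_n-x\|,\qquad \alpha=O\big((\sigma+b)^{\lambda_0}\big).\tag{1.5}$$

The resulting bound $\alpha^n$ can be exact when $\nabla f$ oscillates infinitely often. Example 4.2 shows this, in the spirit of Kummer's example [9]. Such oscillation is impossible for maps built from algebraic operations, exponentials and logarithms. These maps are *tame*, by which we mean definable in an o-minimal structure.

Bolte, Daniilidis and Lewis [3] proved that locally Lipschitz tame maps are semismooth; see also [4]. This gives superlinear convergence for each fixed $y$. However, it sets in at a distance from the solution which depends on $y$, so no uniform rate follows. The recent semilocal analysis in [15] likewise concerns a single inclusion.

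We find the worst uniform rate for tame $f$ in finite dimensions. No tameness is required of $F$. When (1.2) has several solutions, we take one nearest to $x_n$. Let $E_n$ be the supremum of the errors after $n$ steps. Then

$$\limsup_{n\to\infty}\ (n\log n)\,E_n^{1/n}\le C(\sigma+b)^{\lambda_0}.\tag{1.6}$$

Our main example is a tame equation in $\mathbf R^3$, with $F\equiv\{0\}$ and $\lambda_0=1$, whose Newton sequences all converge quadratically and for which

$$E_n\ge\Big(\frac{b}{200\,n\log n}\Big)^n\quad\text{for all large }n.\tag{1.7}$$

The bound (1.7) holds for each starting point separately, with a slow parameter $y$ that depends on $n$. No such example exists with fewer than three unknowns.

If the structure is polynomially bounded, then $E_n$ decreases doubly exponentially. Even for semialgebraic $f$, though, the uniform R-order can be arbitrarily close to one, and $\alpha$ in (1.5) cannot be replaced by a sequence $\alpha_n\to0$ independent of $y$. To our knowledge, these upper and lower bounds are new.

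## 2. Preliminaries

We write $U(x,r)$ for the closed ball with center $x$ and radius $r$. Our standing hypothesis is that of [2] in finite dimensions.

**(H)** $X=\mathbf R^d$ and $Y=\mathbf R^{d'}$ are Euclidean spaces. The map $f$ is Fréchet differentiable and satisfies (1.4) on an open ball $D$ centered at $x^*$. The map $F$ has a closed graph, $0\in f(x^*)+F(x^*)$, and $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$.

Here a map $\Phi$ is Aubin continuous at $(0,x^*)$ if, for some $c$, we have $\operatorname{dist}(x,\Phi(y''))\le c\|y'-y''\|$ for all $y',y''$ near $0$ and all $x\in\Phi(y')$ near $x^*$. Put

$$P_z=\big[f(z)+\nabla f(z)(\cdot-z)+F(\cdot)\big]^{-1},\qquad \Delta(z,x)=f(x)-f(z)-\nabla f(z)(x-z).$$

We use the following result of Dontchev [5], which is also Lemma 2.1 of [2].

**Lemma 2.1.** *Under* (H) *there are $r,s,M>0$ such that*

$$\operatorname{dist}(x,P_z(y''))\le M\|y'-y''\|$$

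*whenever $z\in U(x^*,r)$, $y',y''\in U(0,s)$ and $x\in P_z(y')\cap U(x^*,r)$.*

Fix $\rho_0\in(0,r]$ so small that $U(x^*,4\rho_0)\subset D$ and that $\omega_0:=2L_0(4\rho_0)^{\lambda_0}$ satisfies $M\omega_0\le1/4$ and $4\rho_0\omega_0\le s$. By (1.4) and the mean value inequality,

$$\|\Delta(z,x)-\Delta(z,x')\|\le\omega_0\|x-x'\|\quad\text{for }z,x,x'\in U(x^*,4\rho_0).\tag{2.1}$$

A pair of positive numbers $(\sigma,b)$ is *admissible* if

$$\rho:=4\sigma+2Mb\le\rho_0\quad\text{and}\quad b\le s/2.$$

A Newton sequence is *least-change* if each $x_{n+1}$ is a point of $P_{x_n}(y)$ nearest to $x_n$. This rule goes back to Robinson [14]. The next lemma adapts the argument of [2,5].

**Lemma 2.2.** *Assume* (H)*. Let $(\sigma,b)$ be admissible, $x_0\in U(x^*,\sigma)$ and $y\in U(0,b)$. Then least-change sequences starting at $x_0$ exist. Each of them stays in $U(x^*,\rho)$ and converges to a solution $x$ of* (1.1)*. The errors $e_n=\|x_n-x\|$ satisfy*

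$$e_{n+1}\le2M\|\Delta(x_n,x)\|\le e_n/2\quad(n\ge0).\tag{2.2}$$

*Proof.* The sets $P_z(y)$ are closed, so they contain nearest points whenever they are nonempty. Write $\ell_n=\|x_{n+1}-x_n\|$. Since $x^*\in P_{x_0}(-\Delta(x_0,x^*))$, Lemma 2.1 shows that $x_1$ exists and

$$\ell_0\le\sigma+M(b+\omega_0\sigma)\le2\sigma+Mb.$$

Suppose that $x_n,x_{n+1}\in U(x^*,\rho)$. By (1.2), we have $x_{n+1}\in P_{x_{n+1}}(y')$ with $y'=y+\Delta(x_n,x_{n+1})$. Moreover $\|y'\|\le b+2\rho_0\omega_0\le s$. Hence $x_{n+2}$ exists and

$$\ell_{n+1}\le M\|\Delta(x_n,x_{n+1})\|\le\ell_n/4.$$

As $\sigma+\frac43\ell_0\le\rho$, induction shows that the sequence stays in $U(x^*,\rho)$ and converges. Its limit $x$ solves (1.1) because the graph of $F$ is closed. Finally, (2.1) gives

$$e_{n+1}\le\tfrac43\ell_{n+1}\le\tfrac43M\|\Delta(x_n,x)\|+\tfrac13e_{n+1}$$

and $\|\Delta(x_n,x)\|\le\omega_0e_n$. These two estimates imply (2.2). □

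For an admissible pair, let $E_n(x_0)$ be the supremum of $e_n$ over all $y\in U(0,b)$ and all least-change sequences starting at $x_0$. Set

$$E_n=\sup\{E_n(x_0):x_0\in U(x^*,\sigma)\}.$$

An *o-minimal structure* is a family of subsets of the spaces $\mathbf R^k$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\mathbf R$ are finite unions of points and intervals. A map is definable if its graph is; for $f$ this refers to the restriction to $D$. The structure is *polynomially bounded* if each definable function of one variable is $O(t^p)$ as $t\to\infty$, for some $p$.

The semialgebraic sets form a polynomially bounded structure. The structure $\mathbf R_{\exp}$ generated by the exponential function is o-minimal [16]. We need the following facts, the first three of which can be found in [7,8].

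- **(O1)** Derivatives of definable maps and suprema of definable families are definable. A definable family of nonempty sets has a definable selection.
- **(O2)** If $\varphi(x,t)$ is a definable real function, with $t$ in an interval, then there is an $N$ with the following property. For each $x$, after at most $N$ points are removed, $\varphi(x,\cdot)$ is $C^1$ and monotone on each remaining interval.
- **(O3)** A nonempty definable set $G$ satisfies $\dim(\overline G\setminus G)<\dim G$. A definable subset of $\mathbf R^d\times\mathbf R^k$ of dimension at most one has only finitely many infinite fibers over $\mathbf R^d$.
- **(O4)** An o-minimal structure which is not polynomially bounded defines the exponential function (Miller [11]).

## 3. Convergence analysis of method (1.2)

Throughout this section, (H) holds and $f$ is definable in an o-minimal structure. For $x\in U(x^*,\rho_0)$ and $0<t<3\rho_0$, put

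$$\eta_x(t)=\sup_{\|z-x\|=t}\frac{\|\Delta(z,x)\|}{t},\qquad \omega_x(t)=\sup_{z,z'\in U(x,t)}\|\nabla f(z)-\nabla f(z')\|.$$

Then $\eta_x(t)\le\omega_x(t)\le\omega_0$. If a least-change sequence has limit $x$ and $e_k>0$, then (2.2) gives

$$q_k:=\frac{e_{k+1}}{e_k}\le\min\Big\{\frac12,\ 2M\eta_x(e_k)\Big\}.\tag{3.1}$$

As in [3,4], we select a definable curve along which $\Delta$ is nearly largest. We then integrate along the whole curve, which gives a bound uniform in $x$.

**Lemma 3.1.** *There are constants $N$ and $K$ such that, for every $x\in U(x^*,\rho_0)$:*

(a) *after at most $N$ break points are removed from $(0,3\rho_0)$, the function $\eta_x$ is monotone on each remaining interval;*

(b) *for $0<\delta<3\rho_0$,*

$$\int_0^\delta\eta_x(t)\,\frac{dt}{t}\le K\omega_x(\delta).$$

*Proof.* By (O1) there is a definable map $z=z(x,t)$ with $\|z-x\|=t$ and $\|\Delta(z,x)\|\ge t\eta_x(t)/2$. Put $A=\nabla f(x)$ and

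$$\theta=\frac{z-x}{t},\qquad\gamma=\frac{f(z)-f(x)-A(z-x)}{t}.$$

Apply (O2) to $\eta$ and to the coordinates of $\theta$ and $\gamma$. We obtain at most $N$ break points, with $N$ independent of $x$, between which all these functions of $t$ are $C^1$ and monotone. This proves (a).

Between break points, differentiating $t\gamma$ by the chain rule gives

$$\gamma+t\gamma'=(\nabla f(z)-A)(\theta+t\theta').$$

Therefore

$$\Delta(z,x)=t\big[(\nabla f(z)-A)\theta-\gamma\big]=t^2\big[\gamma'-(\nabla f(z)-A)\theta'\big].$$

For $t\le\delta$ it follows that

$$\frac{\eta_x(t)}{t}\le2\|\gamma'\|+2\omega_x(\delta)\|\theta'\|.$$

On $(0,\delta)$ we have $\|\theta\|=1$ and $\|\gamma\|\le\omega_x(\delta)$. So, on each of at most $N+1$ intervals, a coordinate of $\theta$ has variation at most $2$, and a coordinate of $\gamma$ has variation at most $2\omega_x(\delta)$. Integration gives (b) with $K=4(N+1)(d+d')$. □

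For convex scalar equations, it is a familiar idea to bound the sum of Newton's contraction ratios by the variation of the derivative; compare [13]. The piecewise monotonicity of $\eta_x$ lets us bound the larger terms $q_k\log(1/q_k)$. This is the source of the logarithm in (1.6).

**Theorem 3.2.** *Assume* (H) *and let $f$ be definable in an o-minimal structure. There is a constant $C$ such that, for every admissible $(\sigma,b)$,*

$$\limsup_{n\to\infty}\ (n\log n)\,E_n^{1/n}\le C\,\Omega(\rho),\tag{3.2}$$

*where*

$$\Omega(\rho):=\lim_{\delta\downarrow0}\ \sup_{x\in U(x^*,\rho)}\omega_x(\delta)\le2L_0\rho^{\lambda_0}.$$

*Proof.* The bound on $\Omega(\rho)$ follows from (1.4). Fix $\delta\in(0,3\rho_0)$ and an integer $k_0\ge0$ with $2^{1-k_0}\rho_0<\delta$. Put

$$\Gamma=2M(K+N+1)\sup_{x\in U(x^*,\rho)}\omega_x(\delta).$$

Consider a least-change sequence with limit $x$ and $e_n>0$. Then $e_0>\dots>e_n$, and $e_k<\delta$ for $k\ge k_0$. Call $k$ *good* if $k_0<k<n$ and $[e_{k+1},e_{k-1}]$ contains no break point of $\eta_x$. A break point lies in at most three of these intervals. So all but at most $k_0+1+3N$ of the indices $0,\dots,n-1$ are good.

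We claim that

$$\sum_{k\text{ good}}q_k\log\frac1{q_k}\le\Gamma.\tag{3.3}$$

Let $I$ be one of the intervals of Lemma 3.1(a), and let $k$ be good with $e_k\in I$. If $\eta_x$ is nonincreasing on $I$, then (3.1) gives

$$q_k\log\frac1{q_k}\le2M\int_{e_{k+1}}^{e_k}\eta_x(t)\,\frac{dt}t.$$

Otherwise $\eta_x$ is nondecreasing on $I$. Then (3.1) and the inequality $\log t\le t-1$ give

$$q_k\log\frac1{q_k}=q_k\log\frac1{q_{k-1}}+q_k\log\frac{q_{k-1}}{q_k}\le2M\int_{e_k}^{e_{k-1}}\eta_x(t)\,\frac{dt}t+(q_{k-1}-q_k).$$

The good indices belonging to $I$ are consecutive. Thus the differences $q_{k-1}-q_k$ telescope, and their sum is at most $2M\omega_x(\delta)$ by (3.1). All the intervals of integration lie in $(0,\delta)$ and have disjoint interiors. Summing over $I$ and using Lemma 3.1(b), we obtain (3.3).

Since $q_k\le1/2$, it follows from (3.3) that at most $2\Gamma\sqrt n$ good indices have $q_k>n^{-1/2}$. Hence at least

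$$\nu=\lfloor n-2\Gamma\sqrt n\rfloor-k_0-1-3N$$

good indices have $q_k\le n^{-1/2}$. By (3.3), the sum of these $q_k$ is at most $2\Gamma/\log n$. For large $n$, apply the arithmetic-geometric mean inequality to $\nu$ of them and bound all other ratios by one. This gives

$$e_n\le2\rho_0\Big(\frac{2\Gamma}{\nu\log n}\Big)^{\nu}.$$

The right side does not depend on the sequence, so it bounds $E_n$. As $\nu=n-O(\sqrt n)$, the left side of (3.2) is at most $2\Gamma$. Letting $\delta\downarrow0$ proves (3.2) with $C=4M(K+N+1)$. □

**Corollary 3.3.** *If in addition $d\le2$, then $(n\log n)E_n^{1/n}\to0$ for all sufficiently small $\sigma$ and $b$.*

*Proof.* By compactness, $\Omega(\rho)=0$ if $\nabla f$ is continuous at every point of $U(x^*,\rho)$. Since $\nabla f$ is continuous at $x^*$, it suffices to show that it has only finitely many points of discontinuity.

Let $\varphi$ be a component of $f$, and let $G$ be the graph of the bounded map $\nabla\varphi$ over $D$. By (O3), for all but finitely many $p\in D$, the fiber

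$$\overline G_p=\bigcap_{\delta>0}\overline{\nabla\varphi(U(p,\delta)\cap D)}$$

is finite. By Malý's theorem [10], the gradient of a Fréchet differentiable real function maps each closed ball in its domain onto a connected set. Thus $\overline G_p$ is a nested intersection of compact connected sets, and so it is connected. If it is finite, it is a single point, and $\nabla\varphi$ is continuous at $p$. □

**Theorem 3.4.** *Assume* (H) *and let $f$ be definable in a polynomially bounded o-minimal structure. Then there is a positive integer $J$ such that, for every admissible $(\sigma,b)$,*

$$E_n\le2\rho_0\,2^{-2^{n/J-1}}\quad(n\ge1).$$

*Proof.* Let $0<\varepsilon\le1/2$. Define $R(\varepsilon)$ as the supremum of $t'/t$ over all $x\in U(x^*,\rho_0)$ and all intervals $[t,t']\subset(0,3\rho_0)$ on which $2M\eta_x\ge\varepsilon^2$. Put $R(\varepsilon)=1$ if there are none. Lemma 3.1(b) gives $\varepsilon^2\log R(\varepsilon)\le2MK\omega_0$, so $R$ is finite. It is also definable and nonincreasing. Polynomial boundedness therefore gives a positive integer $p$ with $R(\varepsilon)\le\varepsilon^{-p}$ on $(0,1/2]$.

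Take a least-change sequence with limit $x$ and $e_n>0$. If $\varepsilon^2<q_k\le\varepsilon$, then $e_k$ lies in the set $\{2M\eta_x\ge\varepsilon^2\}$. By Lemma 3.1(a), this set is a union of at most $2N+1$ intervals, possibly degenerate. If $l$ such errors lie in one interval, the ratio of the largest to the smallest is at least $\varepsilon^{-(l-1)}$, so $l\le p+1$. Hence at most $J=(2N+1)(p+1)$ indices satisfy $\varepsilon^2<q_k\le\varepsilon$.

Let $j=\lceil n/J\rceil-1$, and apply this count with $\varepsilon=2^{-2^i}$ for $0\le i<j$. Since $jJ<n$, some $k<n$ has $q_k\le2^{-2^j}$. Consequently $e_n\le2\rho_0\,2^{-2^j}$. □

## 4. Lower bounds for method (1.2)

All our examples have the same form. Write points of $\mathbf R^3$ as $(w,u,v)$, let $x^*=0$, and let $D$ be the open ball of radius $1/2$. Put

$$f(w,u,v)=\big(w,\ u,\ v+w^2+w\,g(u,v)\big),\qquad F\equiv\{0\}.\tag{4.1}$$

Here $g$ is differentiable on $(-\frac12,\frac12)^2$ and satisfies

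$$g(u,0)=0,\qquad|g_u|\le2,\qquad|g_v|\le2.\tag{4.2}$$

The only nonzero row of $\nabla f-I$ is $(2w+g,\ wg_u,\ wg_v)$. So (1.4) holds with $L_0=8$ and $\lambda_0=1$. On $U(0,1/16)$ the map $f-\mathrm{id}$ has Lipschitz constant $1/2$, so $f$ has a Lipschitz local inverse. Thus (H) holds.

**Throughout this section, $(\sigma,b)$ is any admissible pair with $b\le1/12$.**

Since $\rho_0<1/8$, we have $\frac12\le1+wg_v\le2$ on $U(0,\rho_0)$. Hence (1.2) determines a unique sequence $x_k=(w_k,u_k,v_k)$. For $k\ge1$ we have $(w_k,u_k)=(y_1,y_2)$, and $v_k$ follows the scalar Newton iteration for

$$v+y_1\,g(y_2,v)=y_3-y_1^2.\tag{4.3}$$

In particular, if $g_v(u,\cdot)$ is Lipschitz for each fixed $u$, then each of these sequences converges Q-quadratically.

**Lemma 4.1.** *Let $x_0\in U(0,\sigma)$, $0\le u\le b/2$, and $y=(w,u,w^2)$ with $0<w\le b/2$. Then $y\in U(0,b)$, and for $k\ge1$ we have $e_k=|v_k|$ and*

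$$v_{k+1}=w\,\frac{v_kg_v(u,v_k)-g(u,v_k)}{1+wg_v(u,v_k)}.\tag{4.4}$$

*Moreover, given $x_0$ and $u$, one can choose $w\in[b/6,b/2]$ so that $|v_1|\ge b^2/144$.*

*Proof.* Clearly $\|y\|\le b$. By (4.2), the only root of (4.3) is $v=0$, and (4.4) is the Newton step for (4.3).

The third row of (1.2) with $n=0$ shows that

$$\pi(w):=\big(1+w_0g_v(u_0,v_0)\big)\,v_1$$

is a monic quadratic polynomial in $w$, with coefficients depending on $x_0$ and $u$. Therefore

$$\pi(b/6)-2\pi(b/3)+\pi(b/2)=b^2/18.$$

One of these three values of $\pi$ has modulus at least $b^2/72$, which gives the last assertion. □

We first record that Theorem 3.2 fails without definability.

**Example 4.2.** Let $g(u,v)=-\frac{v^2}{2\pi}\sin\frac{2\pi}v$ and $g(u,0)=0$. Then (4.2) holds, and $g=0$, $g_v=1$ whenever $1/v$ is an integer. For a large integer $l$, take $w=1/(l-1)$, $y=(w,0,w^2)$ and $x_0=(w,0,1/l)$. Formula (4.4) now holds from $k=0$ on, and it gives $e_{k+1}=e_k/l$ for every $k$.

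The next theorem is our main result. Its function behaves like $v|v|^{u^2}$ over a long range of scales, and is smoothed below that range.

**Theorem 4.3.** *Let $\mu(u)=\exp(-u^{-4})$ and $\mu(0)=0$. Define $f$ by* (4.1) *with*

$$g(u,v)=v\,\big(v^2+\mu(u)^2\big)^{u^2/2},\qquad g(0,0)=0.$$

*Then $f$ is definable in $\mathbf R_{\exp}$ and satisfies* (H) *with $\lambda_0=1$. Moreover:*

(a) *for every $x_0\in U(0,\sigma)$ and $y\in U(0,b)$, the Newton sequence converges Q-quadratically;*

(b) *there is an $n_0$, depending only on $b$, such that*

$$E_n(x_0)\ge\Big(\frac b{200\,n\log n}\Big)^n\quad\text{for all }n\ge n_0\text{ and all }x_0\in U(0,\sigma).$$

*Proof.* Definability is clear from the formula. Put $h=(v^2+\mu^2)^{1/2}$, so that $g=vh^{u^2}$. Since $\mu\le u^4$, we have $|v|\le h<1$ on the square. Away from $(0,0)$ the function $g$ is $C^\infty$, with

$$g_v=h^{u^2}\Big(1+\frac{u^2v^2}{h^2}\Big),\qquad g_u=vh^{u^2}\Big(2u\log h+\frac{u^2\mu\mu'}{h^2}\Big).$$

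Thus $0\le g_v\le5/4$. We also have

$$|v\log h|\le h|\log h|\le1,\qquad|v|\mu\le h^2/2,\qquad u^2|\mu'|\le4|u|,$$

so $|g_u|\le4|u|\le2$. Next,

$$|g(u,v)-v|\le u^2|v\log h|\le u^2.$$

Hence $g$ is differentiable at $(0,0)$ with gradient $(0,1)$. This proves (4.2), and therefore (H).

For fixed $u\ne0$ the function $g(u,\cdot)$ is smooth on $\mathbf R$, while $g(0,v)=v$. This proves (a).

To prove (b), put

$$u=(n\log n)^{-1/2},\qquad\tau=\frac{b}{200\,n\log n}.$$

Take $n$ so large that $u\le b/2$ and $n^{-2}\le\tau\le b^2/144$. Then

$$\mu(u)=\exp\big(-(n\log n)^2\big)\le n^{-2n}.$$

Given $x_0$, choose $w$ and $y$ by Lemma 4.1, so that $|v_1|\ge\tau$.

Suppose that $1\le k<n$ and $|v_k|\ge\tau^k$. Then $|v_k|\ge n^{-2n}\ge\mu(u)$. At the point $(u,v_k)$ we therefore have

$$\frac{v_k^2}{h^2}\ge\frac12,\qquad h^{u^2}\ge n^{-2nu^2}=\exp(-2).$$

Since $vg_v-g=u^2h^{u^2}v^3/h^2$, formula (4.4) gives

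$$\frac{|v_{k+1}|}{|v_k|}\ge\frac b6\cdot\frac{u^2\exp(-2)}{4}\ge\frac{bu^2}{200}=\tau.$$

By induction, $e_n=|v_n|\ge\tau^n$. □

For $\sigma=b$, Theorems 3.2 and 4.3 show that in this example $E_n^{1/n}$ eventually lies between two constant multiples of $b/(n\log n)$. The constants do not depend on $b$. So, for $\lambda_0=1$, estimate (1.6) is sharp both in $n$ and in the size of the neighborhood. By Corollary 3.3, three unknowns are necessary.

We now show that Theorem 3.4 admits no universal order greater than one. The next function is nonlinear at $m$ separated scales, and quadratic convergence has to start afresh at each of them.

**Theorem 4.4.** *Let $m$ be a positive integer and put $a_i=u^{2i}$. Define $f$ by* (4.1) *with*

$$g(u,v)=-\frac1m\sum_{i=1}^m\frac{a_iv}{a_i+|v|},\qquad g(0,0)=0.$$

*Then $f$ is semialgebraic and satisfies* (H) *with $\lambda_0=1$. For every $x_0\in U(0,\sigma)$ and $y\in U(0,b)$, the Newton sequence converges Q-quadratically.*

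*Put $\kappa=b/(24m)$. For all sufficiently large $n$ and all $x_0\in U(0,\sigma)$,*

$$\kappa^{\,2(m+1)2^{n/m}}\le E_n(x_0)\le2^{-2^{n/m-4}}.\tag{4.5}$$

*Thus the uniform R-order is exactly $2^{1/m}$. If $m\ge2$, then for all sufficiently large $n$ and all $x_0\in U(0,\sigma)$ there is also a $y\in U(0,b)$ with*

$$e_{n+1}\ge\kappa e_n>0.\tag{4.6}$$

*Proof.* Away from $(0,0)$ the function $g$ is $C^1$, with

$$g_v=-\frac1m\sum_{i=1}^m\frac{a_i^2}{(a_i+|v|)^2},\qquad g_u=-\frac1m\sum_{i=1}^m\frac{2iu^{2i-1}\,v|v|}{(a_i+|v|)^2}.$$

Both are at most one in modulus. Since $|g|\le u^2$, the function $g$ is differentiable at $(0,0)$ with zero gradient. Hence (4.2) and (H) hold. For each fixed $u$, the function $g_v(u,\cdot)$ is Lipschitz, and quadratic convergence follows.

*The lower bound in* (4.5). Let $y=(w,u,w^2)$ with $0<u\le b/2$ and $b/6\le w\le b/2$. Then $0<1+wg_v\le1$ and

$$vg_v-g=\frac1m\sum_{i=1}^m\frac{a_iv|v|}{(a_i+|v|)^2}.$$

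Using (4.4) and $t/(1+t)\ge\frac12\min\{1,t\}$, we get

$$\frac{|v_{k+1}|}{a_i}\ge\kappa\min\Big\{1,\frac{|v_k|}{a_i}\Big\}^2\qquad(1\le i\le m,\ k\ge1).\tag{4.7}$$

By induction on $l$,

$$|v_k|\ge a_i\quad\Longrightarrow\quad|v_{k+l}|\ge a_i\,\kappa^{2^l-1}\quad(l\ge0).\tag{4.8}$$

Let $l=\lceil n/m\rceil$, and choose $u>0$ with $u^2=\kappa^{2^l}$. For large $n$, Lemma 4.1 provides a $w$ with $|v_1|\ge a_1$. Since $a_{i+1}=a_i\kappa^{2^l}$, applying (4.8) for $i=1,\dots,m$ in turn gives

$$|v_{1+ml}|\ge a_{m+1}=\kappa^{(m+1)2^l}.$$

The errors decrease, $n\le1+ml$, and $2^l\le2\cdot2^{n/m}$. The lower bound follows.

*The upper bound in* (4.5). Let $y\in U(0,b)$ be arbitrary, put $u=y_2$, and let $\bar v$ be the root of (4.3). We may assume that $n>m+3$ and $e_n>0$. Then $u\ne0$, since otherwise (4.3) is linear and $e_2=0$.

Fix $1\le k<n$. Put $\psi_i(v)=a_iv/(a_i+|v|)$ and

$$T_i=\big|\psi_i(\bar v)-\psi_i(v_k)-\psi_i'(v_k)(\bar v-v_k)\big|.$$

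The scalar Newton formula gives $e_{k+1}\le2b\max_iT_i$. Since $\psi_i'$ has Lipschitz constant $2/a_i$, we have $T_i\le e_k^2/a_i$. If $|v_k|\ge e_k/2$, then also

$$T_i\le2a_i+\frac{a_ie_k}{4|v_k|}\le3a_i.$$

In that case, as $b\le1/12$,

$$e_{k+1}\le\frac12\max_{1\le i\le m}\min\Big\{\frac{e_k^2}{a_i},\ a_i\Big\}.\tag{4.9}$$

Discard the indices $k$ with $|v_k|<e_k/2$. They satisfy $\frac23|\bar v|<e_k<2|\bar v|$, so by (2.2) there are at most two. Discard also the at most $m$ indices with $e_{k+1}\le a_i<e_k$ for some $i\le m$.

For each remaining $k$, the maximum in (4.9) is attained at an $i$ with $a_i\ge e_k$, since otherwise $k$ would have been discarded. Let $a$ be the smallest of $a_1,\dots,a_m$ that is at least $e_k$. Then

$$\frac{e_{k+1}}{2a}\le\Big(\frac{e_k}{2a}\Big)^2,\qquad\frac{e_k}{2a}\le\frac12.$$

At least $n-m-3$ indices remain. So one value of $a$ occurs for $j\ge(n-m-3)/m\ge n/m-4$ of them. The errors also decrease at all other steps. Hence $e_n\le2a\cdot2^{-2^j}\le2^{-2^j}$, as required.

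*Proof of* (4.6). Let $m\ge2$ and let $n$ be large. Start with $u>0$ such that $u^2=\kappa^{2^n}$, and choose $w$ by Lemma 4.1. Then $|v_1|\ge a_1$, and (4.8) gives $|v_n|\ge a_2$.

Now keep $w$ fixed and increase $u$ to $b/2$. At $u=b/2$, estimate (2.2) gives $|v_n|\le2^{-n}<a_2$. Both $v_n$ and $a_2$ depend continuously on $u>0$. So $|v_n|=a_2$ for some intermediate $u$, and then (4.7) with $i=2$ gives (4.6). □

Together, these results give the worst case in every o-minimal structure.

**Corollary 4.5.** *Fix an o-minimal structure, and consider the problems satisfying* (H) *with $f$ definable in it. For sufficiently small $\sigma$ and $b$, let $n(\varepsilon)$ be the least $n$ with $E_n\le\varepsilon$. The following hold as $\varepsilon\to0$.*

(a) *If the structure is not polynomially bounded, then every such problem satisfies*

$$n(\varepsilon)\le(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},$$

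*and equality holds for some problem.*

(b) *If the structure is polynomially bounded, then every such problem satisfies $n(\varepsilon)=O(\log\log(1/\varepsilon))$. For each positive integer $m$, some problem satisfies*

$$n(\varepsilon)=m\log_2\log(1/\varepsilon)+O(1).$$

*Proof.* Theorem 3.2 gives $\log(1/E_n)\ge(1+o(1))\,n\log n$ for every problem. In case (a), the map of Theorem 4.3 is definable by (O4), and for it $\log(1/E_n)\sim n\log n$. Inverting these relations proves (a). Part (b) follows from Theorems 3.4 and 4.4, since semialgebraic maps are definable in every o-minimal structure. □
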